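# Symmetric Submodular k-Clustering: the Cost of Beating Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gomory-Hu tree gives a k-clustering within a factor 2 − 2/k of optimal for any symmetric submodular criterion on n elements. We show that, for every 0 < δ ≤ 1/2, the factor 2 − δ can be achieved in randomized time $(1+\delta n/k)^{O(\delta k)}n^{O(1)}$. For k ≤ n/2 we show that at least $\frac18(1+\delta n/k)^{\delta k/64}-k$ value queries are necessary. Consequently, for every constant C and all k, polynomial time suffices for the factor $\max\{3/2,\ 2-C\max(1/k,\sqrt{\ln n/n})\}$, and neither 1/k nor $\sqrt{\ln n/n}$ can be replaced by a function of larger order.

---

Many clustering criteria charge each cluster for its dependence on the rest of the data, and the charge is often a symmetric submodular function. Narasimhan and Bilmes [10, Proposition 9] showed that deleting the k − 1 lightest edges of a Gomory-Hu tree approximates every such criterion within 2 − 2/k. Greedy splitting gives the same factor, as announced by Queyranne and proved by Zhao, Nagamochi and Ibaraki [16]. To our knowledge, no better polynomial-time factor is known when k is part of the input.

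Two later results bracket what is possible. Santiago [11] proved that no constant below 2 is achievable with polynomially many queries. On the other hand, trying all $\binom nk$ terminal sets in the algorithm of Chekuri and Ene [2] gives the factor 3/2. These results do not say whether 2 − 2/k is the polynomial-time limit, or what the factors between 3/2 and 2 − 2/k cost.

In this paper we answer both questions. For k ≤ n/2 and δ ≤ 1/2, the complexity of the factor 2 − δ is

$$(1+\delta n/k)^{\Theta(\delta k)}$$

up to polynomial factors (Propositions 14 and 16). The upper bound holds for all k. When k is proportional to n, it widens the polynomial-time margin below 2 from order 1/n to the optimal order $\sqrt{\ln n/n}$.

## 1 Background and Notation

Let S be a set of n elements, and let 2 ≤ k ≤ n. A *k-clustering* is a partition of S into k nonempty parts. The *cost* of a partition $\mathcal P$ is $f(\mathcal P)=\sum_{P\in\mathcal P}f(P)$.

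**Problem 1 (Clustering).** *Given a value oracle for a nonnegative symmetric submodular function f on S, find a k-clustering of least cost.*

We denote the least cost by OPT. Examples of f include the graph cut function, the weight of the features shared by A and S∖A, and the mutual information I(A; S∖A). Oracle values are rational, and running times suppress a polynomial in their encoding length. We write $y_+=\max(y,0)$.

### 1.1 The general setup

The minimum of f is attained at ∅. An approximation guarantee for f − f(∅) implies the same guarantee for f, so we assume f(∅) = f(S) = 0.

Call a set function g *admissible* if it is nonnegative and submodular, vanishes at ∅, and satisfies g(A) + g(B) ≥ g(A∖B) + g(B∖A). By symmetry, f is admissible. Every admissible function satisfies

$$\max\{g(A\cup B),\ g(A\cap B),\ g(A\setminus B)\}\le g(A)+g(B).\tag{1}$$

If $P_1,\dots,P_j$ are disjoint with union W, then for every X

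$$\sum_i\big[f(P_i\setminus X)-f(P_i)\big]\le f(W\setminus X)-f(W)\le f(X\cap W).\tag{2}$$

For the first inequality, add the sets $P_i\cap X$ to W∖X one at a time. By diminishing returns, the ith step increases f by at most $f(P_i)-f(P_i\setminus X)$. The second inequality follows from (1), which also bounds the middle term by f(X).

To *carve* disjoint sets $A_1,\dots,A_j$ with union X out of a partition is to replace each part P by P∖X and add the $A_i$ as new parts. By (2), this raises the cost by at most $f(X)+\sum_i f(A_i)$.

We use three published results.

1. The smallest minimizer of a submodular function can be found in polynomial time, also when prescribed elements must be included or excluded [5].
2. A Gomory-Hu tree for f can be found in polynomial time [3, 4, 10]. This is a weighted tree on S. Deleting an edge uv gives a cut whose value is the weight of uv, and no set separating u from v has smaller value.
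3. Given k terminals, a deterministic polynomial-time algorithm finds a k-clustering within 3/2 of the cheapest one with a terminal in each part [2].

### 1.2 Prior Work

More is known for graph cuts, where the factor 2 − 2/k is due to Saran and Vazirani [12]. Xiao, Cai and Yao [15] obtain $2-h/k+O(h^2/k^2)$ by repeated optimal h-way splitting. Gupta, Lee and Li [6] obtain a constant below 2 in fixed-parameter time, and Lokshtanov, Saurabh and Surianarayanan [9] improve it to 1 + ε. Proposition 16 shows that these last two results do not extend to Problem 1.

For submodular criteria, Chandrasekaran and Wang [1] obtain 2 − 2/n in the symmetric case. They also obtain the optimal constant 4/3 for increasing functions, which we do not treat here. Liu, Shi and Xu [8] solve Problem 1 exactly for k = 6.

Several of our ingredients come from earlier work. Lemma 1 is the greedy splitting argument of [12, 16]. The idea that crossing near-minimum cuts give savings, so that the hard instances are laminar, is used for graphs in [6]. Minimizing a submodular function against random rewards is a method of Svitkina and Fleischer [13]. Our lower bound adapts their hard functions, which Santiago [11] applied with k = n/2 + 1. His parameters already show the barrier $\sqrt{\ln n/n}$ for that k. The main new steps are the reduction in Section 3.2 and the control of the size of the minimizer in Section 4.1.

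## 2 Gomory-Hu Trees and Savings

Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the edge weights of a Gomory-Hu tree. Put $L_j=\lambda_1+\dots+\lambda_j$ and $L=L_{k-1}$.

**Lemma 1.** *A partition $\mathcal P$ with j + 1 ≤ k parts can be refined in polynomial time to a k-clustering of cost at most $f(\mathcal P)+2(L-L_j)$.*

*Proof.* Suppose the current partition has i < k parts. Deleting the i lightest tree edges leaves i + 1 components, so some part P meets two of them. Thus P is split by the cut H of one of these edges, and $f(H)\le\lambda_i$. We have

$$f(P\cap H)\le f(P)+f(H)-f(P\cup H),\qquad f(P\setminus H)\le f(P\cup H)+f(H).$$

Splitting P therefore costs at most $2\lambda_i$. Repeat until there are k parts. □

We call this refinement the *completion* of $\mathcal P$. The completion of {S} costs at most 2L, and is optimal if $\lambda_{k-1}=0$. From now on we rescale f so that $\lambda_{k-1}=1$. Fix an optimal clustering $\mathcal O$, and put Δ = OPT − L.

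### 2.1 Choosing a threshold

For 0 < t ≤ 1, let p(t) ≤ k − 2 be the number of tree edges of weight less than t. Deleting them leaves p(t) + 1 components, the *classes* at threshold t. A set of value less than t cannot separate the ends of a remaining edge, so it is a union of classes. Let q(t) be the number of parts of $\mathcal O$ of value less than t.

**Lemma 2.** *We have $\Delta\ge1+\sum_{A\in\mathcal O}(f(A)-1)_+$. Moreover, some edge weight τ ∈ [0.99, 1] satisfies p(τ) + 1 − q(τ) ≤ 100Δ.*

*Proof.* If q(t) ≥ p(t) + 1, then every class is a part of $\mathcal O$, so k = p(t) + 1, which is impossible. Hence q(t) ≤ p(t). Now

$$\mathrm{OPT}=\int_0^1(k-q(t))\,dt+\sum_{A\in\mathcal O}(f(A)-1)_+,\qquad L=\int_0^1(k-1-p(t))\,dt.$$

Subtracting gives the first claim, and also $\int_0^1(p(t)+1-q(t))\,dt\le\Delta$. So the integrand is at most 100Δ at some t ∈ [0.99, 1]. Raise t to the first edge weight that is at least t. This leaves p unchanged and does not decrease q. □

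Since L ≤ k − 1, the inequality Δ ≥ 1 already gives 2L ≤ (2 − 2/k)OPT. To do better we must find a clustering cheaper than 2L when Δ is small.

Fix τ as in Lemma 2, and write

$$p=p(\tau),\qquad \ell=k-1-p,\qquad d=p+1-q(\tau)\le100\Delta.$$

Let $\mathcal K$ be the partition into classes at threshold τ. A class is an intersection of sides of the deleted edges incident with it. By (1), $f(\mathcal K)\le2L_p$.

**Corollary 3.** *From a partition with at least p + 1 + j parts and cost at most $2L_p+c$, we can compute a k-clustering of cost at most 2L + c − 1.98 min(j, ℓ).*

*Proof.* Merge parts until p + 1 + min(j, ℓ) remain. By (1) the cost does not increase. Apply Lemma 1, noting that $\lambda_i\ge0.99$ for i > p. □

### 2.2 Light classes

Call a class K *light* if f(K) < τ, and let Z be the union of the light classes. Let $\mathcal K'$ be the partition consisting of the light classes and, if it is nonempty, S∖Z. For the analysis, let $Z_0$ be the union of the light classes that are parts of $\mathcal O$, and put $Z_1=Z\setminus Z_0$.

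**Lemma 4.** *At most 2d classes lie outside $Z_0$, and $f(Z_1)\le2d$. The number of parts of $\mathcal O$ outside $Z_0$ is between ℓ and ℓ + 2d.*

*Proof.* Let $Z_0$ consist of $q_0$ classes. Every other part of $\mathcal O$ of value less than τ contains at least two classes. Hence $q_0+2(q(\tau)-q_0)\le p+1$, and so $p+1-2d\le q_0\le p+1$. The claims follow, using (1) for $f(Z_1)$. □

**Corollary 5.** *The completion of $\mathcal K'$ costs at most OPT + 2ℓ + 800Δ.*

*Proof.* By (1) and symmetry, $f(Z_0)$ is at most the total value of the parts of $\mathcal O$ outside $Z_0$. Also $f(S\setminus Z)\le f(Z_0)+2d$, and the classes in $Z_1$ have total value at most 2d. Thus $f(\mathcal K')\le\mathrm{OPT}+4d$. The completion adds at most ℓ + 2d parts, each at cost at most 2. □

## 3 Reduction to a Laminar Family

Corollary 5 handles small ℓ. In this section we fix an integer s with

$$1\le s\le10^{-12}\ell$$

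and look for a k-clustering of cost at most 2L − s. We make no attempt to optimize constants.

### 3.1 Removing overlaps

Let $T_0$ contain one element of each class. A nonempty set avoiding $T_0$ is not a union of classes, so its value is at least 0.99. For $T\supseteq T_0$ define

$$\mathcal L(T)=\{A\subseteq S\setminus T:\ A\ne\emptyset,\ f(A)\le1.05\}.$$

Two sets *overlap* if they intersect and neither contains the other. A family is *laminar* if no two members overlap.

**Lemma 6.** *In polynomial time we can find either a k-clustering of cost at most 2L − s, or a set $T\supseteq T_0$ with $|T\setminus T_0|<3s$, together with the family $\mathcal L(T)$, such that*

1. *$\mathcal L(T)$ is laminar, and*
2. *no member of $\mathcal L(T)$ is a disjoint union of j members with 2 ≤ j ≤ ℓ.*

*Proof.* A *splitting* is a partition of a member of $\mathcal L(T)$ into j pieces of value at most 1.11, where 2 ≤ j ≤ ℓ. We first show that, given T, we can either verify both properties or find a splitting.

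List the members of $\mathcal L(T)$ by branching on elements, using submodular minimization to discard branches with no set of value at most 1.05. This has polynomial delay. A laminar family has fewer than 2n nonempty members, so we either list the whole family and find it laminar, or find overlapping members A and B.

In the second case A ∪ B and B∖A have value at least 0.99. By admissibility, A ∩ B and A∖B have value at most 2.1 − 0.99 = 1.11, so they form a splitting of A. In the first case, if a member violates property 2, then its maximal proper subsets in $\mathcal L(T)$ form a splitting. This is easy to test.

Carving the j pieces of a splitting out of any partition costs at most 1.05 + 1.11j ≤ 1.64j. If we ever find a splitting with j ≥ 3s, we carve it out of $\mathcal K$. No class becomes empty, so Corollary 3 gives cost at most 2L − 0.34j ≤ 2L − s.

Otherwise, start from $\mathcal K$ and $T=T_0$. Repeatedly find a splitting, carve it out, and add one element of each piece to T. Every part always contains an element of T, so no part becomes empty. If the number of added parts reaches 3s, then it is still less than 6s ≤ ℓ, and Corollary 3 applies as before. If the process stops earlier, T has the required properties. □

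### 3.2 An auxiliary function

Suppose Lemma 6 returns T. Let E consist of the members of $\mathcal L(T)$ that have value at most 1.01 and lie within a single part of $\mathcal K'$. Then |E| < 2n, and E is a forest under inclusion.

For $\mathcal X\subseteq E$ and N ∈ E, let $X_N$ be the union of the members of $\mathcal X$ that are children of N. Let $X_0$ be the union of the members of $\mathcal X$ that are roots. Define

$$h(X)=f(X\cap Z)+\min_{Z'\subseteq Z}f\big((X\setminus Z)\cup Z'\big),\qquad g(\mathcal X)=h(X_0)+\sum_{N\in E}f(X_N).$$

Both terms of h are admissible. For the second, apply the inequalities for f to the two sets attaining the minima. Siblings are disjoint, and so are roots, so the maps $\mathcal X\mapsto X_N$ and $\mathcal X\mapsto X_0$ preserve unions, intersections and differences. Hence g is admissible on the ground set E. It can be evaluated in polynomial time.

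**Lemma 7.** *Suppose $4s\le|\mathcal X|\le3\ell/2$ and $g(\mathcal X)\le|\mathcal X|/20$. Then we can compute a k-clustering of cost at most 2L − s.*

*Proof.* Apply (2) separately to the light classes and to the other classes. By symmetry and diminishing returns,

$$\sum_{K\in\mathcal K}\big[f(K\setminus X_0)-f(K)\big]\le f(X_0\cap Z)+f(Z\cup X_0)-f(Z)\le h(X_0).$$

Carve the roots in $\mathcal X$ out of $\mathcal K$. Then, for each N ∈ E in order of increasing depth, carve out the children of N that belong to $\mathcal X$. Put $j=|\mathcal X|$. The cost rises by at most $1.01j+g(\mathcal X)\le1.06j$ in total.

Every class keeps its element of $T_0$, and every inclusion-minimal member of $\mathcal X$ survives as a part. For any other member A, choose a maximal member of $\mathcal X$ strictly inside A, and let N be its parent in E. Then A is the smallest member of $\mathcal X$ containing N, so different sets A give different sets N. Each such N contributes $f(X_N)\ge0.99$ to $g(\mathcal X)$.

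Hence at least $j-g(\mathcal X)/0.99\ge2j/3$ new parts are nonempty. Since also ℓ ≥ 2j/3, Corollary 3 gives cost at most 2L + 1.06j − 1.32j ≤ 2L − s. □

The parts of $\mathcal O$ may lie at many different depths of the forest. The next lemma shows that most of them nevertheless form a set on which g is small.

**Lemma 8.** *If Δ ≤ s, then some $\mathcal U\subseteq E$ satisfies $\ell/2\le|\mathcal U|\le\ell$ and $g(\mathcal U)\le1.1\cdot10^6s$.*

*Proof.* Start with the parts of $\mathcal O$ outside $Z_0$, and discard parts in four steps.

1. Discard those of value greater than 1.01. By Lemma 2 there are at most 100Δ, with total value at most 101Δ.
2. Discard those meeting T. By Lemma 4 there are at most 2d + 3s.
3. Discard those split by a light class K. Such a class lies in $Z_1$. If K splits a remaining part A, then by Lemma 6 the sets A ∩ K and A∖K are not both in $\mathcal L(T)$. Hence
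$$f(A\cap K)+f(A\setminus K)-2f(A)\ge1.05+0.99-2.02=0.02.$$
By (2) with X = K and with X = S∖K, the left sides sum over A to at most 2f(K) ≤ 2. So each K splits at most 100 parts, and at most 200d are discarded.
4. Discard at most 2d + 1 more, so that at most ℓ − 1 remain.

Let $\mathcal U\subseteq E$ be the family of remaining parts, and let W be the union of the discarded ones. As d ≤ 100s, the number of discarded parts and their total value are both at most 21000s. Thus $|\mathcal U|\ge\ell/2$ and f(W) ≤ 21000s.

Define $U_N$ and $U_0$ from $\mathcal U$ as above, and call N *active* if $U_N\ne\emptyset$. For active N, the set $N\setminus U_N$ is neither empty nor in $\mathcal L(T)$, since either would violate property 2 of Lemma 6. Therefore

$$e_N:=f(N\setminus U_N)-f(N)\ge0.04,\qquad f(U_N)\le2f(N)+e_N\le52e_N,$$

where the second bound uses (1).

An active N lies in one part of $\mathcal K'$ and contains a member of $\mathcal U$, so it avoids $Z_0$. By laminarity and the disjointness of $\mathcal U$, every member of $\mathcal U$ meeting N is strictly inside N. Its parent is N or a smaller active set.

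Starting from W, add the sets $U_N$ for active N in order of increasing |N|. Just before $U_N$ is added, the current set contains $N\setminus U_N$ and avoids $U_N$. By diminishing returns, this step decreases f by at least $e_N$. The final set is $S\setminus(Z_0\cup U_0)$, so

$$\sum_{N\text{ active}}e_N+f(Z_0\cup U_0)\le f(W).$$

Finally, $U_0\cap Z=(Z_0\cup U_0)\cap Z_1$. Using (1), and taking $Z'=Z_0\cup(U_0\cap Z)$ in the definition of h, we get $h(U_0)\le2f(Z_0\cup U_0)+f(Z_1)$. Hence $g(\mathcal U)\le52f(W)+2d\le1.1\cdot10^6s$. □

## 4 Finding a Sparse Set

Lemmas 7 and 8 lead to the following problem, with G = 60g and $a=10^8s$. From here on we treat the members of E as plain elements.

**Problem 2.** *Let G be admissible on a set E of m elements, and let a ≥ 1 and ℓ ≥ 4000a be integers. Suppose some unknown U ⊆ E has ℓ/2 ≤ |U| ≤ ℓ and G(U) ≤ a. Find a* sparse *set, meaning a set X with a ≤ |X| ≤ 3ℓ/2 and G(X) ≤ 3|X|.*

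**Lemma 9.** *Problem 2 can be solved deterministically in time $m^{a+O(1)}$.*

*Proof.* For each set R of size a, minimize G(X) + (2a/ℓ)|X| over X ⊇ R. When R ⊆ U the minimum is at most 3a, so the minimizer is sparse. □

### 4.1 Random rewards

Guessing a subset of U is wasteful. We will show that it is enough to guess a set that meets U somewhat more than a random set would.

Put π = ℓ/(8m) ≤ 1/4. Let b be the least integer with

$$b\ge48a\qquad\text{and}\qquad\Big(1+\frac b{\pi\ell}\Big)^b>\Big(1+\frac m\ell\Big)^{12}.\tag{3}$$

The integer ⌊ℓ/32⌋ is at least max(125a, ℓ/64), and $(1+m/(8\ell))^8\ge1+m/\ell$. So this integer satisfies (3), and b ≤ ℓ/32. Put σ = b/ℓ and β = π + σ < 1.

For B ⊆ E, let X(B) be the smallest minimizer of

$$\Phi_B(X)=G(X)+\beta|X|-|X\cap B|.$$

These minimizers are monotone in B, as in [14]. Indeed, if B′ ⊆ B, X′ = X(B′) and X = X(B), then

$$\Phi_{B'}(X'\cap X)+\Phi_B(X'\cup X)\le\Phi_{B'}(X')+\Phi_B(X).$$

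So X′ ∩ X minimizes $\Phi_{B'}$, and X′ ⊆ X.

> **Algorithm 1: Trial(B)**
>
> 1. Compute X = X(B), and $Y_v=X\setminus X(B-v)$ for each v ∈ B.
> 2. Call v ∈ B *pivotal* if $v\in Y_v$, and *small* if $|Y_v|\le\ell/2$. List the small pivotal elements as $v_1,v_2,\dots$
> 3. If X or one of the sets $Y_{v_1}\cup\dots\cup Y_{v_i}$ is sparse, return it. Otherwise fail.

**Lemma 10.** *If Trial(B) fails, then |X| < a or |X| > 3ℓ/2, and the number of small pivotal elements is at most $a+G(X)+(|B|-\ell/2)_+$.*

*Proof.* Since $\Phi_B(X)\le\Phi_B(\emptyset)=0$, we have G(X) ≤ |X|. This gives the first claim.

If G(X) > ℓ/2, the second bound exceeds |B|. So assume that t = max(a, G(X)) is at most ℓ/2, and that there are at least t small pivotal elements. Take the shortest initial segment J of their list for which $Y=\bigcup_{v\in J}Y_v$ has size at least t. Then J ⊆ Y ∩ B and t ≤ |Y| ≤ ℓ.

For each v ∈ B,

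$$\Phi_B(X(B-v))\le\Phi_{B-v}(X(B-v))\le\Phi_{B-v}(X)\le\Phi_B(X)+1.$$

The function $\Phi_B-\Phi_B(X)$ is nonnegative and submodular. Its value on $X\setminus Y=\bigcap_{v\in J}X(B-v)$ is therefore at most |J|. Expanding,

$$G(X\setminus Y)\le G(X)+\beta|Y|-|Y\cap B|+|J|\le G(X)+|Y|.$$

By (1), G(Y) ≤ G(X) + G(X∖Y) ≤ 3|Y|. So Y is sparse and the trial succeeds, a contradiction. □

We first analyze the trial under a distribution that depends on U. Put r = 4b ≤ |U|. In the distribution $\mathcal D_x$, choose a uniformly random r-subset R of U. Then form B by adding to R each element of E∖R independently with probability x. Put $x_0=\pi^2/(\pi+\sigma)$.

**Lemma 11.** *For some $x\in[x_0,\pi]$, the trial succeeds under $\mathcal D_x$ with probability at least 1/(2m).*

*Proof.* Suppose not. Let $M(x)=\mathbb E|X(B)|$, which is a polynomial in x. We show that M grows too quickly. Fix $x\in[x_0,\pi]$ and put θ = β − x, so that σ ≤ θ ≤ 2σ.

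We bound three kinds of elements of X ∩ (B∖R).

*Elements that are not pivotal.* Such an element v lies in X(B − v). Given R, the event v ∈ B is independent of X(B − v), and X(B − v) ⊆ X. So their expected number is at most $x\,\mathbb E|X\setminus R|$.

*Pivotal elements that are not small.* Differentiating the product measure, as in the Margulis–Russo formula, gives

$$xM'(x)=\mathbb E\sum_{v\in B\setminus R}|Y_v|.$$

So their expected number is at most 2xM′(x)/ℓ.

*Small pivotal elements.* The mean of |B| is at most r + πm ≤ ℓ/4, and its variance is at most ℓ/8. Since $(y-\ell/4)_+\le y^2/\ell$ for all y, we get $\mathbb E(|B|-\ell/2)_+\le1/8$. Use Lemma 10 on failure and the bound m on success. The expected number of these elements is at most $a+\mathbb E\,G(X)+1$.

Adding the three bounds,

$$-\mathbb E\,\Phi_B(X)\le(1-x)\,\mathbb E|X\cap R|-\theta M+\frac{2xM'}\ell+a+1.\tag{4}$$

Next, whenever the trial fails,

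$$(1-x)|X\cap R|-\tfrac56\theta|X|\le(1-x)r-\tfrac54\theta\ell.\tag{5}$$

This is immediate if |X| > 3ℓ/2. If |X| < a, the left side is less than a and the right side is at least 3b − 5b/2 ≥ a. On success, the left side exceeds the right by at most m. Taking expectations in (5) and substituting in (4) therefore gives

$$-\mathbb E\,\Phi_B(X)\le(1-x)r-\tfrac54\theta\ell-\tfrac16\theta M+\frac{2xM'}\ell+a+2.$$

On the other hand, X minimizes $\Phi_B$, so

$$-\mathbb E\,\Phi_B(X)\ge-\mathbb E\,\Phi_B(U)\ge(1-x)r-\theta\ell-a.$$

Since θℓ/12 ≥ b/12 ≥ 2a + 2, these two inequalities give

$$\frac{2xM'}\ell\ge\frac{\theta M}6+\frac{\theta\ell}4-2a-2\ge\frac{\theta(M+\ell)}6.$$

Thus xM′/(M + ℓ) ≥ b/12 throughout $[x_0,\pi]$. Integrating and using (3),

$$\frac{M(\pi)+\ell}{M(x_0)+\ell}\ge\Big(1+\frac\sigma\pi\Big)^{b/12}>1+\frac m\ell.$$

This contradicts 0 ≤ M ≤ m. □

### 4.2 Sampling without knowing U

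**Lemma 12.** *Choose j uniformly from {0, …, m}, and then choose B uniformly among the j-subsets of E. The trial succeeds with probability at least*

$$\frac{(1+\sigma/\pi)^{-64b}}{4m^2(m+1)}.$$

*Proof.* Take x from Lemma 11. Let $\mathcal B_x$ be the distribution that includes each element independently with probability x. The likelihood ratio of $\mathcal D_x$ to $\mathcal B_x$ is $\Lambda(B)=x^{-r}\Pr_R[R\subseteq B]$.

Let R′ be an independent copy of R. A fixed set J ⊆ U lies in R′ with probability at most $(r/|U|)^{|J|}$. Hence

$$\mathbb E_{\mathcal B_x}\Lambda^2=\mathbb E\,x^{-|R\cap R'|}\le\mathbb E\sum_{J\subseteq R\cap R'}x^{-|J|}\le\Big(1+\frac r{x|U|}\Big)^r.$$

Now r/|U| ≤ 8σ and $1+8\sigma/x\le(1+\sigma/x_0)^8\le(1+\sigma/\pi)^{16}$. So the second moment is at most $(1+\sigma/\pi)^{64b}$.

By Cauchy–Schwarz, the success probability under $\mathcal B_x$ is at least $(2m)^{-2}(1+\sigma/\pi)^{-64b}$. Finally, $\mathcal B_x$ gives each j-subset probability at most $1/\binom mj$. Passing to the stated distribution therefore loses a factor of at most m + 1. □

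**Corollary 13.** *Problem 2 can be solved with probability at least 2/3 in time $(1+am/\ell^2)^{O(a)}m^{O(1)}$.*

*Proof.* Repeat the trial independently. It suffices to bound $(1+\sigma/\pi)^b=(1+8bm/\ell^2)^b$. If b = 48a, this is $(1+am/\ell^2)^{O(a)}$. Otherwise b − 1 violates the second condition of (3). Since b ≤ 2(b − 1),

$$\Big(1+\frac b{\pi\ell}\Big)^b\le\Big(1+\frac{b-1}{\pi\ell}\Big)^{4(b-1)}\le\Big(1+\frac m\ell\Big)^{48}.\qquad□$$

## 5 Approximate k-Clusterings

We now combine the pieces for $\delta\le\delta_0=10^{-13}$.

> **Algorithm 2: Clustering within 2 − δ**
>
> 1. Build a Gomory-Hu tree and record the completion of {S}. Return it if $\lambda_{k-1}=0$. Otherwise rescale f and put s = ⌈δL⌉.
> 2. For each edge weight τ ∈ [0.99, 1]:
>    - Compute ℓ and $\mathcal K'$, and record the completion of $\mathcal K'$.
>    - If s ≤ 8δℓ, apply Lemma 6. If it returns a clustering, record it.
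>    - If it returns T and |E| ≥ ℓ/2, run Lemma 9 or Corollary 13 with G = 60g and $a=10^8s$. If a sparse set is found, record the clustering given by Lemma 7.
> 3. Return the cheapest recorded clustering.

**Proposition 14 (Main result).** *For all 2 ≤ k ≤ n and 0 < δ ≤ 1/2, a k-clustering of cost at most (2 − δ)OPT can be found*

1. *with probability at least 2/3 in time $(1+\delta n/k)^{O(\delta k)}\,n^{O(1)}$, and*
2. *deterministically in time $n^{O(1+\delta k)}$.*

*The implied constants are absolute.*

*Proof.* If $\delta>\delta_0$, run the algorithm of [2] on every set of k terminals. The number of sets is at most

$$(en/k)^k\le(1+n/k)^{2k}\le(1+\delta n/k)^{2k/\delta},$$

and $2k/\delta\le2\delta k/\delta_0^2$. Both claims follow in this case.

If $\delta\le\delta_0$, run Algorithm 2. The first recorded clustering suffices unless 2L > (2 − δ)(L + Δ). So we may assume 1 ≤ Δ < δL, which gives Δ ≤ s ≤ 2δL. Consider the iteration in which τ is as in Lemma 2.

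If ℓ ≤ L/4, then Corollary 5 gives cost at most

$$\mathrm{OPT}+L/2+800\delta L\le(2-\delta)\mathrm{OPT}.$$

If ℓ > L/4, then $s\le8\delta\ell\le10^{-12}\ell$, so Section 3 applies and ℓ ≥ 4000a. Either Lemma 6 returns a clustering, or Lemma 8 shows that the set U required in Problem 2 exists. A sparse set satisfies the hypotheses of Lemma 7. In both cases we record a clustering of cost at most

$$2L-s\le(2-\delta)L\le(2-\delta)\mathrm{OPT}.$$

Only the search for a sparse set can take more than polynomial time. Whenever it is run, a = O(δℓ) and m < 2n. Lemma 9 then takes time $n^{O(1+\delta k)}$, and Corollary 13 takes time $(1+\delta n/\ell)^{O(\delta\ell)}n^{O(1)}$. Since $(1+\delta n/y)^y$ increases with y and ℓ ≤ k, the claimed bound follows. □

**Corollary 15.** *For every constant C > 0, with k part of the input, Problem 1 has a deterministic polynomial-time approximation with factor max{3/2, 2 − C/k}. It also has a randomized polynomial-time approximation with factor $\max\{3/2,\ 2-C\sqrt{\ln n/n}\}$.*

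*Proof.* Use Proposition 14 and the inequality $(1+\delta n/k)^{\delta k}\le e^{\delta^2n}$. □

## 6 A Matching Lower Bound

We hide a set of k − 1 elements that has a small boundary.

**Proposition 16.** *Let 2 ≤ k ≤ n/2 and 0 < δ ≤ 1. Suppose a randomized algorithm makes at most Q queries and, on every instance, achieves the factor 2 − δ with probability at least 1/2. Then*

$$Q+k\ge\tfrac18(1+\delta n/k)^{\delta k/64}.$$

*Proof.* Put u = k − 1, μ = u²/n and γ = δu/4. For a u-subset R of S define

$$F_0(X)=\min(u,|X|),$$

$$F_R(X)=\min\big\{u,\ \min(|X\cap R|,\mu+\gamma)+\min(|X\setminus R|,u-\mu+\gamma)\big\}.$$

Both functions are increasing and submodular, with value 0 at ∅ and u at S. Let $f_0$ and $f_R$ be their symmetrizations F(X) + F(S∖X) − u. These are nonnegative, symmetric and submodular.

Every part A of a k-clustering has |S∖A| ≥ u, so $f_0(A)=\min(u,|A|)$. If some part has size at least u, the clustering costs at least u + (k − 1) = 2u under $f_0$. Otherwise it costs n ≥ 2u.

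Under $f_R$, the singletons of R together with S∖R cost at most u + 2γ. Since (2 − δ)(u + 2γ) < 2u, a successful output for $f_R$ must cost less than 2u.

Choose R uniformly. For a fixed set X, fix a u-set $X^*$ that contains X or is contained in X. If $|X^*\cap R|$ is within γ of its mean μ, then $F_R(X)=F_0(X)$. The Chernoff bounds hold for sampling without replacement [7]. With y = γ/μ, the probability of a larger deviation is at most

$$e^{-\mu((1+y)\ln(1+y)-y)}+e^{-\mu y^2/2}\le2(1+y)^{-\gamma/2}.$$

Here we used 2y/(2 + y) ≤ ln(1 + y) ≤ y.

Fix the algorithm's random choices and run it on $f_0$. Except with probability $4(Q+k)(1+y)^{-\gamma/2}$ over R, the functions $f_R$ and $f_0$ agree on all its queries and output parts. In that event it returns the same clustering on $f_R$, at cost at least 2u, and fails.

Averaging over the random choices gives $Q+k\ge\frac18(1+y)^{\gamma/2}$. Finally, $(1+y)^4\ge1+\delta n/k$ and γ/2 ≥ δk/16. □

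**Corollary 17.** *Let k = k(n) ≤ n/2 and δ = δ(n) ≤ 1/2. The factor 2 − δ is achievable in randomized polynomial time in the value oracle model if and only if*

$$\delta k\ln(1+\delta n/k)=O(\ln n).$$

*For $k\le n^{1/2-\varepsilon}$ with ε > 0 fixed, this says δ = O(1/k). For $k\ge\sqrt{n\ln n}$, it says $\delta=O(\sqrt{\ln n/n})$.*

*Proof.* The equivalence follows from Propositions 14 and 16, and the two stated conditions are sufficient by Corollary 15. For necessity in the first range, δk ≥ 1 implies $\delta n/k\ge n^{2\varepsilon}$. In the second range, write $\delta=C\sqrt{\ln n/n}$. By concavity of the logarithm, the left side is then at least C ln(1 + C) ln n. □

## 7 Conclusions

The Gomory-Hu factor 2 − 2/k is not the polynomial-time limit for symmetric submodular clustering. For k ≤ n/2, we determined the complexity of every factor in [3/2, 2), up to a constant in the exponent and a polynomial factor. The constant in our upper bound is very large, so the algorithm is not practical as it stands. For factors below 3/2 we have proved only the lower bound.
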